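# On the Reach of the Largest Label in Bounded-Degree Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The community detection algorithm Max-LPA is designed so that the largest label in a cluster takes over that cluster. On random graphs this is known to happen when the degrees are well above $n^{2/3}$, and to fail when they are at most $n^{\epsilon}$. We ask how sparse a network can be if the largest label is to reach every node, and show that constant degree suffices. For every $n$ we construct an $n$-node graph of bounded degree on which, for *every* assignment of distinct initial labels, all nodes hold the largest label after $O(\log n)$ rounds. Both the degree and the time are optimal up to constant factors. More generally, any partition of any bounded-degree graph can be forced as the output of Max-LPA by attaching linearly many nodes of bounded degree. These results refute the assertion of Kothapalli, Pemmaraju and Sardeshmukh that Max-LPA finds linearly many communities on all bounded-degree graphs. We also show that degree three is too small to guarantee a single community.

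## 1 Introduction

Label propagation [11] partitions a network by repeated local voting. Each node starts with its own label and repeatedly switches to the label that is most common around it. Nodes that end with the same label form a *community*. Kothapalli, Pemmaraju and Sardeshmukh [5] began the rigorous study of this process with a synchronous version, Max-LPA, in which a node counts its own label and ties go to the larger label.

Their paper describes two opposite behaviors. In a dense random cluster, the largest label captures every node in two rounds. On a randomly labeled path, each label that is largest within two hops founds a permanent community, so $\Omega(n)$ communities remain. They state that this lower bound extends to all graphs of bounded degree, and they conjecture that Max-LPA converges in polylogarithmic time on such graphs.

This suggests that the largest label needs high degrees in order to spread. We ask whether it does: *how sparse can a network be if Max-LPA always carries the largest label to every node?*

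There are reasons to expect large degrees to be necessary. The size of a label matters only in an exact tie, and a node's own vote usually turns a near tie in favor of its current label. Edges are undirected, so a label cannot be sent forward without voting backward. Finally, any subnetwork built to compare labels has initial labels of its own, one of which may be the largest. We show that all of these obstacles can be overcome at constant degree.

### 1.1 Preliminaries

Graphs are finite, simple and undirected. We write $N(v)$ for the neighborhood of $v$ and $N'(v)=N(v)\cup\{v\}$. At time $0$ the nodes hold distinct real labels. The *origin* of a label is the node that holds it at time $0$.

In round $t\ge1$, each node of $N'(v)$ casts one *vote* at $v$, for the label it holds at time $t-1$. At time $t$, node $v$ holds the largest of the labels with the most votes. We use two immediate facts throughout.

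* At time $t$, a label is held only within distance $t$ of its origin. In particular, in round 2 the votes at $v$ for the label of $u$ come from $N'(u)\cap N'(v)$.
* Nodes with the same closed neighborhood hold the same label at every time $t\ge1$.

**Definition 1.** A graph *elects the maximum in $T$ rounds* if, for every initial assignment, every node holds the largest initial label at all times $t\ge T$.

Statements that hold for every assignment also hold, with probability one, for the random labels of [5].

### 1.2 Results

* As a warm-up (Section 2), we give a path-like graph of bounded degree on which Max-LPA always ends with one community, after $\Theta(n)$ rounds. Deleting $O(1)$ nodes raises the number of communities to $\Omega(n)$. This disproves both bounded-degree statements of [5]. The winning label here comes from a fixed set of nodes and is usually not the largest.
* Our main result (Section 3) is that for every $n$ some $n$-node graph of bounded degree elects the maximum in $O(\log n)$ rounds. No bounded-degree family can do so in $o(\log n)$ rounds. We prove a clustered version, in which each cluster elects its own maximum despite arbitrary inter-cluster edges of bounded degree between designated nodes.
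* Every graph of maximum degree at most three with more than 190 nodes has an assignment that leaves at least two communities (Section 4).

### 1.3 Related Work

Max-LPA always reaches a cycle of period one or two [10]. The closest results to ours concern random graphs. The largest label wins on $G(n,p)$ when $np\ge n^{3/4+\epsilon}$ [5], and Kiwi, Lichev, Mitsche and Prałat [3] lowered this to $np\gg n^{2/3}$. For a variant that breaks ties randomly after the first round, they also proved consensus for $n^{5/8+\epsilon}\le np\ll n^{2/3}$, but showed that the favored label then loses. Knierim, Lengler, Pfister, Schaller and Steger [4] proved that Max-LPA does not reach consensus on sparse random graphs with degrees up to $n^\epsilon$, for some $\epsilon>0$. Giant communities have been observed experimentally [6]. We know of no earlier bounded-degree family on which Max-LPA provably finds one community. Our graphs are constructed, so they do not bear on the threshold for $G(n,p)$.

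For majority dynamics with two opinions, Mustafa and Pekeč [7] studied the analogous question of which graphs always compute the initial majority. Berger [1] showed that 18 nodes can convert an arbitrarily large graph. His coalition is chosen together with the graph, and the degrees are unbounded. Here the winner is a single node whose position is chosen afterwards.

Gadgets for majority dynamics, including groups of nodes with a common neighborhood, appear in [2, 9]. Our error-correcting layers follow von Neumann's idea of restoring a signal by majority votes [8]. Their wiring uses the standard Sidon set from BCH codes.

## 2 Analysis of Max-LPA on a Thick Path

Let $k\ge256$ and $S=\{1,4,16,64,256\}$. The *thick path* has cells $1,\dots,k$ and a clique $Q$ on 3000 nodes. Cell $i$ consists of a triangle, called its *core*, and four *ports* $(i,1),\dots,(i,4)$, each adjacent to the whole core.

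For each $s\in S$, port $(i,j)$ has one *backward neighbor*. This is $(i-s,j)$ if $i>s$, and a node of $Q$ otherwise. The $4\cdot341=1364$ edges to $Q$ end at distinct nodes of $Q$. The graph has $n=7k+3000$ nodes, and all nodes outside $Q$ have degree at most 13. Let $\sigma$ be the largest initial label in $Q$.

**Lemma 1.** *At every time $t\ge2$, all of $Q$ holds $\sigma$, and every node of a cell holds $\sigma$ or a label originating in that cell.*

*Proof.* The 1636 nodes of $Q$ without an outside neighbor hold $\sigma$ at time 1. They form a majority at each node of $Q$, which gives the first claim.

Call a label *foreign* to a cell if it is not $\sigma$ and originates outside the cell. At time 1 the core holds the largest label of its cell. From then on the core is unanimous, and it casts three votes at each node of the cell. It therefore suffices to show that a foreign label gets at most two votes.

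Consider round 2 and a foreign label with origin $u$. Since $u$ has at most one neighbor in the cell, the label gets at most one vote at a core node. At a port $v$ there are three cases.

* If $u\in Q$, no node of $Q$ holds the label at time 1, so it gets at most one vote.
* If $u$ is a core node, then $|N'(u)\cap N'(v)|\le1$.
* If $u$ is a port, then $|N'(u)\cap N'(v)|\le2$. Indeed, a nonzero integer has at most one representation as $\pm4^a\pm4^b$, up to order, and $\pm4^c$ has none.

In later rounds, the neighbors of a node outside its own cell lie in $Q$ or in pairwise distinct cells. By induction, a foreign label gets at most one vote. ∎

**Theorem 1.** *For every initial assignment, Max-LPA on the thick path converges to a single community in $\Theta(n)$ rounds. If $Q$ is deleted, it ends with at least $k$ communities.*

*Proof.* Let $t\ge2$, and suppose the five backward neighbors of a port hold $\sigma$ at time $t$. By Lemma 1 any other label gets at most four votes there, so the port holds $\sigma$ at time $t+1$. By induction, the ports of cell $i$ hold $\sigma$ from time $i+2$ on. They outvote their core by four to three, so all nodes hold $\sigma$ from time $k+3$ on. On the other hand, cell $k$ is at distance at least $k/256$ from $Q$.

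Without $Q$, the proof of Lemma 1 shows that from time 2 on every node holds a label originating in its own cell. ∎

The path argument of [5] fails here because a locally largest label can found a community that is later outvoted. The front advances because the five backward neighbors of a port agree, while its forward neighbors do not. Our main construction also relies on cores to keep neighboring nodes in disagreement until a signal arrives.

## 3 Analysis of Max-LPA on Election Networks

We divide the nodes into cells of constant size. Each cell finds its largest label and enters it in a knockout bracket. The winner is stored and then broadcast, overwriting everything. All nodes of the bracket and of the broadcast tree themselves belong to cells, so their labels also compete.

### 3.1 Election networks

Fix integers $p\ge24$ and $g\ge1$, and put $m=4p+16$. Let $F$ be the smallest field of characteristic two with at least $6m$ elements. Put $\Gamma=\mathbb F_2\times F\times F$ and $N=|\Gamma|=O(m^2)$.

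Call the vectors $(1,x,x^3)\in\Gamma$ *generators*. The sum of two distinct generators is not a generator. It also determines the two summands, because $x+y\neq0$ and $x^3+y^3$ determine $xy$. Fix disjoint sets of generators $S_1,S_2,S_3$ of size $m$ and $S_0$ of size $3m$.

**Cells.** There are $g$ *groups* of $N$ *cells*, and the cells of each group are indexed by $\Gamma$. Every node belongs to exactly one cell. The *core* of cell $Z$ is a clique $K_Z$, divided into four *parts* $K_Z^1,\dots,K_Z^4$ of $p$ nodes each. Every other node of $Z$ is adjacent to the whole core, except for the taps defined below. Core nodes have no neighbors outside their cell.

**Layers.** A *layer* is a set of $N$ nodes indexed by $\Gamma$. The layers are *linked* into a tree as follows.

* There is one *input layer* $I_Y$ for each cell $Y$.
* Form a rooted tree with the input layers as leaves by pairing vertices level by level, giving any unpaired vertex a parent of its own. All leaves have depth $h=\lceil\log_2 (gN)\rceil$, and there are at most $gN+h\le2gN$ inner vertices. Replace each inner vertex by a *match*, which is a path of three layers $X,X',X''$. Link $X$ to the last layer of each child. Input and match layers are called *bracket layers*.
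* The last layer of the root match is linked to a layer called the *latch*.
* The latch is linked to the root of a balanced binary tree of $2gNm^3$ *broadcast layers*.

This tree has maximum degree three, so we can properly color its links with $1,2,3$. For a link of color $j$, join node $a$ of one layer to node $a+s$ of the other, for all $a\in\Gamma$ and $s\in S_j$. Inside the latch, join $a$ to $a+s$ for all $s\in S_0$.

Assign each layer to a group, and put its node $a$ in cell $a$ of that group. Each group receives exactly $N$ input layers, at most $6N$ match layers, and exactly $2Nm^3$ broadcast layers. One group receives the latch. Note that the nodes of a layer lie in distinct cells.

**Feeders.** Below each node $c$ of an input layer $I_Y$, attach a new complete $m$-ary tree of depth three, rooted at $c$. Its nodes at depths one and two are *relays*, and they belong to the cell of $c$. Its leaves are *taps*, and they belong to $Y$.

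Divide the children of $c$ equally into types $1,2,3,4$, and let their descendants inherit the type. A tap of type $i$ is adjacent to its parent and to $K_Y\setminus K_Y^i$ only.

**Guests.** Each cell may contain one further node, a *guest*. Besides its core, a guest may be adjacent to at most $p$ other guests. These may belong to the same election network or to other ones.

This completes the construction. Let $\mu_Z$ be the largest initial label in cell $Z$, and let $M=\max_Z\mu_Z$.

**Definition 2.** A label is *native* to $Z$ if its origin lies in $Z$ or is the parent of a tap of $Z$. A node is *quiet* at time $t$ if it holds a label native to its cell. A set of nodes is quiet if all its members are.

**Lemma 2.** *An election network has the following properties.*

1. *If $v$ is a layer node and $u\ne v$, then $N'(u)\cap N'(v)$ contains at most four layer nodes. It contains at most two if $u$ is a layer node.*
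2. *Each label is native to at most two cells. Hence it is held by at most two nodes of a quiet layer.*
3. *If a label is not native to $Z$, its origin has at most four neighbors in $Z$.*
4. *A cell has $Nm^3$ taps, $2Nm^3$ broadcast nodes, and fewer than $2Nm^2$ other nodes. The maximum degree is less than $4Nm^3$.*

*Proof.* (1) The edges between layer nodes at any one node use distinct generators. So if $u$ is a layer node, a layer node adjacent to both $u$ and $v$ expresses the sum of their indices as an ordered sum of two distinct generators. There are at most two such expressions, and none if $u$ and $v$ are adjacent. If $u$ is not a layer node, all layer nodes adjacent to it lie in its own cell. That cell meets each layer at most once, and $N'(v)$ meets at most four layers.

(2) All taps with a given parent lie in one cell.

(3) A layer node has at most four neighbors in any other cell, and a tap or guest has at most one. The only other nodes with neighbors outside their own cell are the parents of taps, and their labels are native to the cell of those taps.

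(4) The other nodes number at most $4p+N(1+m+m^2)+6N+2<2Nm^2$. The neighbors of a core node lie in its cell, and every other node has degree at most $6m$. ∎

### 3.2 Analysis

A match is decided by a tie, so its two contestants must arrive in the same round. The difficulty is that a label originating in a core reaches the taps at time 1, whereas $\mu_Y$ may reach them only at time 2. The missing edges between taps and cores solve this. An early label misses a quarter of each feeder, and is then too weak to pass the input layer.

**Lemma 3.** *All cores are quiet at times $1,2,3$, and all layers are quiet at times $2,3,4$. At time $4$, every child of a node of $I_Y$ holds $\mu_Y$.*

*Proof.* We follow the first four rounds. For a node in a feeder of $I_Y$ other than a tap, $Z$ denotes the cell containing that node.

*Round 1.* Part $K_Z^i$ takes the largest label in $Z$ outside the taps of type $i$. So all core labels originate in $Z$, and at least three parts hold $\mu_Z$.

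*Round 2.* At a tap of $Y$, label $\mu_Y$ gets at least $2p$ of the $3p+2$ votes, so it wins. At every node of a cell $Z$ other than a tap, $\mu_Z$ gets at least $3p$ votes. We compare this with the other labels.

* The closed neighborhood of a core node or depth-one relay lies in $Z$. By Lemma 2(3), a non-native label gets at most four votes there. These nodes are therefore quiet at time 2.
* At a layer node, a label originating outside $Z$ gets no votes from the core or from relays. By Lemma 2(1) it gets at most four votes, so the node is quiet at time 2.
* At a broadcast node, any label other than $\mu_Z$ and the node's own initial label gets at most $p+4$ votes. So the node takes one of these two labels.
* At a depth-two relay of type $i$, a non-native label gets at most four votes from $Z$. It gets at most one vote from the taps, unless it originates in $K_Y\setminus K_Y^i$. Thus at time 2 the relay satisfies:

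$$\text{its label is native to $Z$ or originates in } K_Y\setminus K_Y^i. \tag{$*$}$$

*Round 3.* At a core node of $Z$, label $\mu_Z$ gets $\frac34Nm^3$ votes from taps. Any other label is held by no tap of $Z$ and by at most one broadcast node of $Z$, so it gets at most $2Nm^2$ votes. The whole core therefore takes $\mu_Z$.

At a layer node, a non-native label gets at most two votes from each of at most four layers. A part of the core casts $p>8$ votes for a native label, so the node stays quiet.

A depth-one relay of type $i$ sees only labels allowed by $(*)$, so it satisfies $(*)$ at time 3. Every depth-two relay takes $\mu_Y$, since its $m$ children outnumber its other $4p+2$ voters.

*Round 4.* In the same way, every depth-one relay takes $\mu_Y$, and layer nodes outside the input layers stay quiet.

Consider $c\in I_Y$ and a label not native to its cell $Z$. If a child of $c$ holds this label at time 3, then by $(*)$ it originates in some part $K_Y^j$, and no child of type $j$ holds it. It therefore gets at most
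$$\tfrac34m+8=3p+20<4p$$
votes. The core casts $4p$ votes for $\mu_Z$, so $c$ stays quiet. ∎

Give the input layers *due time* $\tau=5$, and let the due time increase by one along each link toward the latch. This is consistent because all leaves of the bracket have the same depth. The latch has due time $T=3h+6$.

A node is *tame* at time $t$ if it is quiet, or if $t\ge T$ and it holds $M$. Before time $T$, tame and quiet mean the same thing.

**Lemma 4.** *Let $t\ge2$. Suppose all cores are tame at times $t-1$ and $t$, and all broadcast layers are tame at time $t$. Then:*

1. *All cores are tame at time $t+1$.*
2. *If $v$ lies in a non-input layer and every layer meeting $N'(v)$ is tame at time $t$, then $v$ is tame at time $t+1$.*

*Proof.* Each part of a core is unanimous, and a tap has only two voters outside its core. So at time $t$ every tap holds one of the at most four labels that its core held at time $t-1$. In particular, all taps are tame at time $t$.

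A core node is adjacent to $\frac34Nm^3$ taps, so some label gets at least $\frac3{16}Nm^3>2Nm^2$ votes there. By Lemma 2(4), the winning label is held by a tap or a broadcast node of the cell. This proves (1).

For (2), the winning label at $v$ gets at least $p$ votes. A non-native label gets at most eight, unless it is $M$ and $t\ge T$. ∎

**Lemma 5.** *The following hold at every time $t\ge2$.*

1. *All cores and broadcast layers are tame.*
2. *Every bracket layer or latch $X$ with $t<\tau(X)$ is quiet.*
3. *If $X$ is an input layer or the last layer of a match, and $t=\tau(X)$, then all of $X$ holds the largest $\mu_Y$ over the input layers $I_Y$ at or below $X$.*
4. *If $t\ge T$, the whole latch holds $M$.*

*Proof.* We use induction on $t$. Lemma 3 and Lemma 4(1) cover $t\le4$, so let $t\ge5$.

By (2) and (4), the latch is tame at time $t-1$. Lemma 4 then gives (1). If $t<\tau(X)$, then $X$ is not an input layer, and $X$ and all layers linked to it are quiet at time $t-1$. Lemma 4(2) then gives (2).

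We turn to (3). In round 5, a node of $I_Y$ receives $m$ votes for $\mu_Y$ from its children. Any other label gets at most $4p+8<m$ votes. This settles the input layers.

Now consider a match $X,X',X''$ with $\tau(X'')=t$. At time $t-3$, each of the one or two layers feeding $X$ is unanimous. Let $\lambda$ be the larger of their labels, and let $\lambda'$ be the other, if there is one. At times $t-3$, $t-2$ and $t-1$, all cores are quiet, as is every layer that is not yet due.

*Round $t-2$.* At $v\in X$, label $\lambda$ gets at least $m$ votes. A label other than $\lambda,\lambda'$ gets at most $4p+3$: those of the core, one from $v$, and two from $X'$. Label $\lambda'$ gets exactly $m$ votes and loses to $\lambda$, unless it is held by $v$, by its core, or by a neighbor in $X'$.

Since $\lambda'$ is native to at most two cells, these exceptions are limited. There is a set $B\subseteq X'$ with $|B|\le2$ such that all of $X$ takes $\lambda$, except possibly two nodes and the neighbors of $B$.

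*Round $t-1$.* By Lemma 2(1), a node of $X'\setminus B$ has at most $2+2|B|\le6$ exceptional neighbors in $X$. So $\lambda$ gets at least $m-6=4p+10$ votes there. Any other label gets at most $6+4p+3$. Hence all of $X'\setminus B$ takes $\lambda$.

*Round $t$.* At a node of $X''$, label $\lambda$ gets at least $m-2$ votes, and any other label gets at most $2+4p+3$. Hence all of $X''$ takes $\lambda$. This proves (3).

For (4), the last layer of the root match holds $M$ at time $T-1$. In round $T$, label $M$ thus gets at least $m$ votes at each latch node, and any other label gets at most $4p+8$. In every later round, the latch casts $3m+1$ votes for $M$ at each of its nodes, against at most $2m+4p$ other votes. ∎

**Lemma 6.** *For fixed $p$, all nodes of the election network hold $M$ from time $O(\log(2g))$ on.*

*Proof.* Let $t\ge T$, and suppose the parent of a broadcast layer holds $M$ at time $t$. At a node of that broadcast layer, $M$ gets at least $m$ votes. By Lemma 5, any other label gets at most $4p+8$. So $M$ moves down the broadcast tree by one level per round, and it stays in every layer it has reached.

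By Lemma 2(4), broadcast nodes form a strict majority at every core node. One round after the broadcast ends, all cores therefore hold $M$ permanently. Taps and guests follow in the next round, then the depth-two relays, and then the depth-one relays.

Finally, take the bracket layers in order of due time. Once the core and all lower neighbors of a bracket node hold $M$, that label gets at least $m+4p$ votes. Only $m+1$ other votes remain. So the whole bracket holds $M$ permanently after $3h+1$ further rounds. ∎

**Theorem 2.** *There is a constant $C$ such that, for every $n\ge2$, some $n$-node graph of maximum degree at most $C$ elects the maximum in $C\log n$ rounds.*

*Proof.* Take $p=24$, and let $n_g$ be the number of nodes in an election network without guests. We may add any number of guests up to $gN$, with no edges between them. Since $n_{g+1}-n_g=O(\log (2g))$, this produces every sufficiently large $n$. Lemmas 2 and 6 give the degree and time bounds. For the finitely many remaining $n$, use a clique. ∎

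A label moves at most one hop per round, so $\Omega(\log n)$ rounds are necessary at bounded degree. We have not optimized the degree, which is about $10^{13}$ for $p=24$.

**Theorem 3.** *For every $\Delta\ge1$ there is a constant $C_\Delta$ with the following property. Let $H$ be a graph on $n\ge2$ nodes with maximum degree at most $\Delta$, and let $(V_1,\dots,V_k)$ be any partition of its nodes. Then $H$ is an induced subgraph of a graph $G$ of maximum degree $O(\Delta^5)$, with a node partition $(W_1,\dots,W_k)$, such that:*

1. *$V_i\subseteq W_i$ and $|W_i|\le C_\Delta|V_i|$ for every $i$.*
2. *For every initial assignment, from time $C_\Delta\log n$ on, every node of $W_i$ holds the largest initial label in $W_i$.*

*Proof.* Take $p=\max\{24,\Delta\}$. Let $W_i$ be an election network with $\lceil|V_i|/N\rceil$ groups whose guests are the nodes of $V_i$. Join the guests as in $H$, and apply Lemmas 2 and 6 to each $W_i$. ∎

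In the main theorem of [5], each cluster likewise ends with its own largest label. That theorem takes two rounds, needs polynomial degrees, and holds with high probability. Theorem 3 takes logarithmic time, has constant degree, and holds for every assignment. It also shows that the output can be unrelated to the edges of $H$. For example, the $V_i$ may be the color classes of a proper coloring.

## 4 Analysis of Max-LPA on Graphs of Degree Three

The degree bounds in Theorems 1 and 2 cannot be lowered to three.

**Theorem 4.** *Every graph with more than 190 nodes and maximum degree at most three has an initial assignment under which at least two labels survive forever.*

*Proof.* We may assume the graph is connected. A ball of radius six has at most 190 nodes, so every node has another node at distance seven. There are three cases.

*The graph is a tree.* Let $ru$ and $r'u'$ be the first and last edges of a path of length seven. Give $r,r'$ the two largest labels and $u,u'$ the two smallest. At time 1, both $r$ and $u$ hold the label of $r$, and the label of $u$ has vanished.

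The nodes that have ever held a given label form a connected set. In a tree, a label that a node has never held therefore gets at most one vote there. So $r$ and $u$ never change again, and the same holds for $r'$ and $u'$.

*A shortest cycle $D$ has length at most six.* Choose $o\in D$ and a node $z$ at distance seven from $o$. Give $z$ the largest label. It stays on $N'(z)$ forever, since it always has at least two of at most four votes there.

Give $o$ the second largest label $\lambda$. In the first three rounds, no node of $D$ sees a larger label. So during these rounds a node of $D$ takes $\lambda$ whenever $\lambda$ gets two votes. If $|D|\le4$, all of $D$ holds $\lambda$ at time 2.

Otherwise, let $c,a,o,b,d$ be consecutive on $D$. Give $a,b$ the next two largest labels, and give $c,d$ the two smallest. At time 1, node $a$ holds $\lambda$ and $c$ holds the initial label of $a$. There are no cycles of length three or four. Hence the other neighbors of $c$ do not hold the label of $a$, and they could agree only on the label of $c$, which has vanished. So $c$ takes $\lambda$ in round 2, and likewise $d$. All of $D$ holds $\lambda$ at time 3.

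In either case, $\lambda$ then has three votes at each node of $D$ and stays there forever.

*A shortest cycle $D$ has length at least seven.* Let $U$ be the set of nodes outside $D$ with a neighbor on $D$. By minimality, $D$ is induced, each node of $U$ has exactly one neighbor on $D$, and $U$ is independent. Give $U$ the smallest labels and $D$ the next smallest. Call these labels *low* and the others *high*.

Choose at least two *peaks* on $D$ such that consecutive peaks are two or three steps apart, with at least one gap of three. Give the peaks the largest labels on $D$, in increasing order around $D$, starting just after a gap of three. At time 1, every node of $D$ holds the label of a peak and shares it with a neighbor on $D$. At least two labels occur on $D$. A leaf attached to $D$ holds a label no larger than that of its neighbor, and every other node outside $D$ holds a high label.

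This situation persists. A node with a high label sees at most one low vote, so it stays high. A leaf attached to $D$ takes the label of its neighbor. A node of $D$ sees two votes for its own label and at most one for any larger label, so it never changes. ∎

## 5 Future Work

The least degree at which arbitrarily large graphs can elect the maximum is at least four and at most the large constant of Theorem 2. We do not know its value. With random labels, we also do not know whether the linear lower bound on the number of communities holds for all graphs of degree three, or for planar graphs of bounded degree.

Our networks give different nodes very different roles. It would be interesting to know whether a vertex-transitive graph of bounded degree can elect the maximum, even with high probability over random labels.
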